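# Exact Conversion of Low-Rank Potentials in Factor Graph Neural Networks Needs Superpolynomially Many Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor graph neural network (FGNN) can simulate Max-Product Belief Propagation by first converting each potential table into a maximum of rank-1 tensors. The known conversion uses $q^d$ terms for a factor on $d$ variables with $q$ states, and one may hope that a network can use far fewer when the potential has low rank. We bound the number of terms needed when one continuous map computes them from the table. This covers FGNNs of any depth and width. For exact conversion, binary potentials of rank at most $\lfloor 3d/2\rfloor$ need exactly $2^{d-1}$ terms, as many as arbitrary potentials. For general $q$, rank $O(d\log q)$ forces $q^{d-1}/\sqrt d$ terms. Even rank four forces $\exp(\Omega((\log d)^{6/5}/\log\log d))$ terms. Exactness is essential: for tables with entries in $[0,1]$ and any positive error tolerance, $r^2dq$ terms suffice at rank $r$.

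## 1 Introduction

The factor graph neural network of Zhang, Wu and Lee [1] extends message passing networks to higher order dependencies. Its theoretical guarantee is that it can execute Max-Product Belief Propagation exactly. The simulation has two parts. One layer receives the table of each potential and rewrites it as a maximum of rank-1 tensors. The remaining layers pass messages through these tensors, so their size grows with the number of terms that the first layer produces.

The conversion in [1, Proposition 2] spends one term on each entry of the table. The authors note that the network is small if the potentials are close to a maximum of few rank-1 tensors, and suggest that training may discover such structure. This raises a question about their construction. If every input table is promised to have a short decomposition, can some network output a short one?

We show that for exact conversion it cannot. The only property of the network that we use is continuity. For binary variables and rank at most $\lfloor 3d/2\rfloor$, the optimal number of terms is exactly $2^{d-1}$. The construction of [1] can therefore be improved by a factor of two and no more, although every input has a decomposition of linear length. For any number of states we determine the optimum within a factor $\sqrt d$ once the rank exceeds $(d-1)\lceil\log_2q\rceil$. Our main technical result is that polynomially many terms do not suffice even for rank four.

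We also locate the limit of this obstruction. If any positive error is allowed, a continuous map with $r^2dq$ terms exists for rank $r$. For fixed $r\ge2$ and error below half the range of the entries, this is optimal up to a constant factor.

The lower bounds concern a single network that reads the table and outputs the terms. They do not apply when a decomposition is stored in the weights or supplied as input, or when messages are computed without a decomposition.

## 2 Background

### 2.1 Higher Order Potentials and Tensor Decomposition

Let $d,q\ge2$ and $[q]=\{0,\dots,q-1\}$. A log-potential is a table $\theta:[q]^d\to\mathbb R$. A *term* is a function $\ell(x)=\sum_i f_i(x_i)$, that is, the logarithm of a positive rank-1 tensor. Every table can be written as
$$\theta(x)=\max_{1\le z\le r}\ell_z(x)$$
for some $r$ [3]. The least such $r$ is the *rank* of $\theta$. Shifting and positive scaling preserve rank, so we normalize and let $\mathcal T_r$ be the set of tables with entries in $[0,1]$ and rank at most $r$.

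A *decomposer* for $\mathcal T_r$ with $R$ terms and error $\varepsilon$ is a continuous map that sends each $\theta\in\mathcal T_r$ to terms $\ell_1^\theta,\dots,\ell_R^\theta$ with
$$\big\|\max_z\ell_z^\theta-\theta\big\|_\infty\le\varepsilon .$$
Let $R_\varepsilon(r)$ be the least possible $R$. We call a decomposer *exact* if $\varepsilon=0$.

An FGNN with continuous activations is a continuous function of its input features. Hence any FGNN that performs the conversion of [1] on all of $\mathcal T_r$ outputs at least $R_0(r)$ terms.

### 2.2 Related Works

Decompositions into a maximum of terms were used for higher order inference by Kohli and Kumar [3]. They underlie the Max-Product simulation in [1] and in its journal version [2]. For matrices, our rank is the Barvinok rank [4]. These works concern the existence or length of a decomposition of a given table. We know of no earlier lower bound on $R_0(r)$ beyond the rank itself.

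The closest work studies whether parameters can depend continuously on the function they represent. Petersen et al. [5] and Berner et al. [6] show that nearby ReLU networks of a fixed architecture need not have nearby parameters. Dym et al. [7] prove obstructions to continuous canonicalization under group actions. We ask how much overparameterization removes the obstruction for rank-1 decompositions. Our lower bound for positive error follows DeVore et al. [8] in using the Borsuk–Ulam theorem.

The rank-four construction borrows several tools from complexity theory. It uses Ambainis's Sort function [9], whose powers have low degree but only large certificates [10], in the spirit of the separations between rank and communication complexity [11]. We evaluate it on nearly disjoint sets of variables, as in the Nisan–Wigderson generator [12], and use a form of Chang's lemma [13]. The masking of witness bits is inspired by private circuits [14]. We prove the versions of these tools that we need.

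## 3 Continuous Tensor Decomposition

We first treat exact conversion at moderate rank, then exact conversion at rank four, and finally approximate conversion. Proofs not given here are in the supplementary material.

### 3.1 Exact Conversion at Moderate Rank

Every term of an exact decomposer lies below $\theta$. We call it *tight* at $x$ if it equals $\theta(x)$. There are finitely many terms and configurations, and strict inequalities persist under small perturbations. This gives the following lemma.

**Lemma 1.** *Fix an exact decomposer and an input $\theta$. For every input $\theta'$ close enough to $\theta$, if $\ell_z^{\theta'}$ is tight at $x$, then so is $\ell_z^{\theta}$.*

Thus a small perturbation cannot bring new terms to a region. An adversary can split a region into two parts that no term can serve together, raising the rank by only one. It then continues in a part that received too few terms.

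**Theorem 2.** *For every $r$ we have $R_0(r)\le q^{d-1}$. Moreover:*

1. *If $r\ge(d-1)\lceil\log_2q\rceil+1$, then $R_0(r)\ge q^{d-1}/\sqrt d$.*
2. *If $q=2$ and $r\ge\lfloor3d/2\rfloor$, then $R_0(r)=2^{d-1}$.*

### 3.2 Exact Conversion at Rank Four

At constant rank the adversary cannot pay for each split. We instead construct tables with many different short decompositions. Each perturbation invalidates most of them, and the terms that followed those lose a constant fraction of their tight points. One decomposition stays valid throughout, so the rank never grows.

We first do this on a general finite set $Y\subset\mathbb R^p$. For a family $\mathcal F$ of functions on $Y$, an *affine decomposer of size $R$* is a continuous map from $\theta\in\mathcal F$ to the coefficients of $R$ affine functions whose maximum on $Y$ is $\theta$. Lemma 1 holds for these maps too.

Call $(Y,\mathcal F)$ a *$K$-succinct family* if both of the following hold.

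- $Y\subseteq\{-K,\dots,K\}^p$ with $p\le K$, and membership in $Y$ is decided by a Boolean circuit of size at most $K$.
- Each member of $\mathcal F$ equals $\max(0,\ell_+,\ell_-)$ on $Y$ for some linear functions $\ell_\pm$ with coefficients in $[-1,1]$.

**Proposition 3.** *For every sufficiently large power of two $\delta$, there is a $2^{O(\delta^{5/2})}$-succinct family for which every affine decomposer has size $2^{\Omega(\delta^3/\log\delta)}$.*

**Transformation into a potential table.** The set $Y$ can be encoded in binary variables, but the encoding adds coordinates that a term could exploit. We use a redundant encoding in which a term that exploits them is tight at very few of the encodings of a point.

**Proposition 4.** *There is an absolute constant $c_0$ such that the following holds for all sufficiently large $K$. If $d\ge K^{c_0}$ and $R_0(4)\le2^K$, then every $K$-succinct family has an affine decomposer of size at most $K^{c_0}R_0(4)^4$.*

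The two propositions combine as follows.

**Theorem 5.** *There is an absolute constant $c_1>0$ such that, for all sufficiently large $d$ and all $q\ge2$,*
$$R_0(4)\ge\exp\!\Big(c_1\,\frac{(\log d)^{6/5}}{\log\log d}\Big).$$

*Proof.* Take $K=2^{\Theta(\delta^{5/2})}$ large enough for Proposition 3, and choose the largest power of two $\delta$ with $K^{c_0}\le d$. Then $\delta^{5/2}=\Theta(\log d)$. Either $R_0(4)>2^K$, or $K^{c_0}R_0(4)^4\ge2^{\Omega(\delta^3/\log\delta)}$. Since $\log K=o(\delta^3/\log\delta)$, both cases give $R_0(4)\ge2^{\Omega(\delta^3/\log\delta)}$. ∎

### 3.3 Approximate Conversion

The lower bounds above use arbitrarily small perturbations. With a positive tolerance, a decomposer can fade one decomposition out while it fades another in.

**Theorem 6.** *For every $\varepsilon>0$ there is a piecewise affine decomposer for $\mathcal T_r$ with error $\varepsilon$ and at most $r^2dq$ terms. If $r\ge2$ and $\varepsilon<1/2$, then $R_\varepsilon(r)\ge\lfloor d/2\rfloor(q-1)$.*

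In particular, for binary potentials of rank four, the optimal number of terms is $\Theta(d)$ for every error in $(0,1/2)$ and superpolynomial for error zero. Theorem 6 bounds the number of terms, not the size of a network that computes them.

## 4 Conclusion

A low rank promise does not let an FGNN convert potential tables exactly into polynomially many rank-1 tensors. At rank $O(d\log q)$, the conversion of Zhang, Wu and Lee is already optimal within a factor $q\sqrt d$, and within a factor of two for binary variables. An architecture that is to keep polynomially many terms at rank four or more must accept some error, receive more than the table, or take a discontinuous step. The true growth of $R_0(4)$ remains open, as do the cases of rank two and three.

---

# Supplementary Material

## A Proof of Theorem 2

If $x',y'$ arise from $x,y$ by exchanging some coordinates, then every term satisfies $\ell(x)+\ell(y)=\ell(x')+\ell(y')$. So no term below $\theta$ is tight at both $x$ and $y$ when
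$$\theta(x)+\theta(y)>\theta(x')+\theta(y').\tag{1}$$

**Lemma 7.** *Let $E=\{x:\sum_ix_i=w\}$, and let $Z$ contain every configuration within Hamming distance one of $E$. Let $\theta_0$ have entries in $[0,1)$ and rank at most $r_0$. Suppose some term lies below $\theta_0$ with equality exactly on $Z$. If $r\ge r_0+(d-1)\lceil\log_2q\rceil$, then on input $\theta_0$ every exact decomposer for $\mathcal T_r$ outputs at least $|E|$ terms that are tight somewhere on $E$.*

*Proof.* Suppose not. We maintain a table $\theta$ with entries in $[0,1)$ and a box $B$ with two properties:

- (a) Some term $\ell$ lies below $\theta$ with equality exactly on $Z\cap B$.
- (b) On input $\theta$, fewer than $|E\cap B|$ output terms are tight somewhere on $E\cap B$.

Initially $\theta=\theta_0$ and $B=[q]^d$. Before each step, $B$ fixes $x_1,\dots,x_{j-1}$ for some $j<d$, confines $x_j$ to an interval with at least two elements, and leaves the other coordinates free.

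Halve the interval, giving a lower box $B^-$ and an upper box $B^+$. Let $\ell^\pm$ be $\ell$ decreased by one whenever $x_j$ lies outside the corresponding half. These are terms below $\theta$ with equality sets $Z\cap B^\pm$. Put $t(x)=\sum_{i>j}x_i$. For small $\gamma>0$,
$$\theta':=\max(\theta,\ \ell^-+\gamma t)=\theta+\gamma\,t\,\mathbf 1_{Z\cap B^-}.$$
The rank grows by at most one and the entries stay in $[0,1)$. Property (a) holds for $(\theta',B^-)$ with the term $\ell^-+\gamma t$, and for $(\theta',B^+)$ with $\ell^+$.

Take $x\in E\cap B^-$ and $y\in E\cap B^+$. They have equal sums and equal first $j-1$ coordinates, and $x_j<y_j$. Hence $t(x)>t(y)$. Exchanging coordinate $j$ gives $x'\in Z\cap B^+$ and $y'\in Z\cap B^-$, and
$$\theta'(x)+\theta'(y)-\theta'(x')-\theta'(y')=\gamma\,(t(x)-t(y))>0 .$$
By (1), no output term for $\theta'$ is tight on both $E\cap B^-$ and $E\cap B^+$. By Lemma 1, for small $\gamma$ every term tight on either set was already counted in (b). So (b) holds for $\theta'$ and one of the two boxes, and we continue with that box.

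After at most $(d-1)\lceil\log_2q\rceil$ steps, the first $d-1$ coordinates are fixed, so $|E\cap B|\le1$. Then (b) says that $E\cap B$ is a single point at which no term is tight. This contradicts exactness. ∎

**Upper bound.** For each $u\in[q]^{d-1}$, output the term
$$\theta(u,x_d)-\#\{i<d:x_i\ne u_i\}.$$
It equals $\theta(x)$ if $x$ begins with $u$, and is at most $0$ otherwise.

**Part 1.** Apply Lemma 7 with $\theta_0=0$, $Z=[q]^d$, and $w$ chosen to maximize $|E|$. To estimate $|E|$, add an independent uniform variable on $[0,1]$ to the coordinate sum of a uniform configuration. The result has variance $(d(q^2-1)+1)/12\le dq^2/12$ and density at most $\rho=|E|/q^d$. A density bounded by $\rho$ has variance at least $1/(12\rho^2)$. Hence $|E|\ge q^{d-1}/\sqrt d$.

**Part 2.** Write $|x|=\sum_ix_i$ and let
$$\theta_0(x)=\frac1{d^2+1}\ \max_{w\text{ even},\ 0\le w\le d}\big(2w|x|-w^2\big).$$
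Its entries lie in $[0,1)$ and its rank is at most $\lfloor d/2\rfloor+1$. The term with index $w$ attains the maximum exactly when $\big||x|-w\big|\le1$. By Lemma 7, for each even $w$ at least $\binom dw$ output terms are tight somewhere on $\{|x|=w\}$.

If $|x|>|y|$ are both even, exchange a coordinate with $x_i=1$ and $y_i=0$. The left side of (1) exceeds the right by $2(|x|-|y|)/(d^2+1)$. So different values of $w$ use different terms, and the total is at least $\sum_{w\text{ even}}\binom dw=2^{d-1}$. ∎

## B Proof of Proposition 3

Throughout, $\delta$ is a sufficiently large power of two, and
$$m=\delta^2,\qquad\kappa=\lfloor\delta^{3/2}/400\rfloor,\qquad T=\lfloor\kappa^2/(3\log_2\kappa)\rfloor,\qquad n=400T,\qquad s=200T+1 .$$
Thus $T=\Theta(\delta^3/\log\delta)$.

### B.1 A polynomial and a code

**Lemma 8.** *There is a multilinear polynomial $P$ in $m$ variables, of degree at most $\delta$, that maps $\{\pm1\}^m$ to $\{\pm1\}$. Its coefficients satisfy $\sum_I|\hat P(I)|\le2^\delta$, and $P(w)^2\le\delta^{-3/2}\|w\|_2^2$ for all $w\in[-1,1]^m$.*

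*Proof.* Let
$$\mathrm{Sort}(b)=b_2\,\frac{b_1+b_3}2+b_4\,\frac{b_3-b_1}2 .$$
It is multilinear and maps signs to signs, so $|\mathrm{Sort}|\le1$ on $[-1,1]^4$. On that cube, Cauchy–Schwarz gives
$$\mathrm{Sort}(b)^2\le|\mathrm{Sort}(b)|\le\sqrt{(b_2^2+b_4^2)(b_1^2+b_3^2)/2}\le\|b\|_2^2/\sqrt8 .$$
Let $P_0$ be a single variable, and let $P_{k+1}$ be Sort applied to four copies of $P_k$ on disjoint variables. By induction, $P_k$ has degree at most $2^k$, its absolute coefficients sum to at most $2^{2^k-1}$, and $P_k(w)^2\le8^{-k/2}\|w\|_2^2$. Take $2^k=\delta$. ∎

A *word* is an element $a=(a_1,\dots,a_T)\in[n]^T$. It fits into $\kappa^2$ bits, so we also regard it as a polynomial of degree less than $\kappa$ over $\mathbb F=\mathrm{GF}(2^\kappa)$.

A *cell* is an element of $\{1,\dots,m\}\times\mathbb F\times\mathbb F$, and its first component is its *position*. A *pattern* is a set of cells with distinct positions. Fix distinct $\beta_1,\dots,\beta_m\in\mathbb F$. Given a map $H$ from words to $\mathbb F^m$, the pattern of $a$ is
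$$C_a=\{(j,\ a(\beta_j),\ H_j(a)):1\le j\le m\}.$$
Any $\kappa$ cells of $C_a$ determine $a$ by interpolation.

**Lemma 9.** *There is a map $H$, computable by a circuit of size $\delta^{O(1)}$, such that any $s$ distinct words can be ordered so that the pattern of each shares at most $4\kappa$ cells with the union of the earlier patterns.*

*Proof.* Let $H$ evaluate a uniformly random polynomial of degree less than $s$ over $\mathrm{GF}(2^{\kappa m})$ at the bit string of $a$. Its values at any $s$ distinct words are independent and uniform.

Call a set of $k\le s$ words *bad* if each of their patterns shares more than $4\kappa$ cells with the union of the others. List the words in a fixed order. A cell lying in $g\ge2$ patterns is a repetition in $g-1\ge g/2$ of them. So a bad set has $2\kappa k$ pairs $(a,j)$ for which $H_j(a)$ equals $H_j(a')$ for an earlier word $a'$. For given pairs, this has probability at most $(s2^{-\kappa})^{2\kappa k}$.

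There are at most $2^{\kappa^2k}$ sets of words and $2^{mk}$ choices of pairs. Hence a nonempty bad set exists with probability at most
$$\sum_{k\ge2}\big(2^{m-\kappa^2}s^{2\kappa}\big)^k<1 .$$
Fix $H$ with no such set. Repeatedly remove a word that shares at most $4\kappa$ cells with the remaining ones, and reverse the order of removal. ∎

Let $\mathcal D$ be the collection of all sets of at most $\delta$ cells, so $|\mathcal D|=2^{O(\delta\kappa)}$. Let $\xi$ range over assignments of signs to the cells, with uniform measure $\mu$. Define $\phi(\xi)\in\{\pm1\}^{\mathcal D}$ by $\phi(\xi)_J=\prod_{v\in J}\xi_v$. For $G\in\mathbb R^{\mathcal D}$ and a pattern $C$, put
$$G[C]=\sum_{J\subseteq C,\ |J|\le\delta}\hat P(\text{positions of }J)\,G_J .$$
Then $\phi(\xi)[C]$ is the value of $P$ at the signs of the cells of $C$, with zeros in the missing positions. Lemma 8 gives
$$|G[C]|\le2^\delta\|G\|_\infty,\qquad\phi(\xi)[C_a]\in\{\pm1\},\qquad|\phi(\xi)[C]|\le0.1\ \text{ if }|C|\le4\kappa.\tag{2}$$

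### B.2 The family

An *index* is a pair $i=(t,c)$ with $1\le t\le T$ and $c\in[n]$. Put $h=200\,\delta T4^\delta$. A *cut* for $(t,c)$ is a pair $(b,G)$ of one of three types.

1. $b=1$ and $G=\pm\phi(\xi)$ for some $\xi$.
2. $b=2^\delta$ and $G\in\{\pm1\}^{\mathcal D}$.
3. $b=3\cdot2^\delta$ and $G$ is an integer vector such that:
   - $\|G\|_\infty\le10\cdot2^\delta$;
   - the union $Q$ of the sets $J$ with $G_J\ne0$ has at most $h$ cells;
   - $|G[C]|\le b$ for every pattern $C$ with fewer than $\kappa$ cells, and for every $C=C_a$ with $a_t=c$.

By (2) and the definition, every cut for $(t,c)$ satisfies
$$|G[C_a]|\le b\quad\text{whenever }a_t=c.\tag{3}$$

A point $y$ has one block $y_i=(y_i^0,y_i^1)\in\mathbb Z\times\mathbb Z^{\mathcal D}$ for each index $i$. Let $y(\xi)$ be the point whose blocks all equal $(1,\phi(\xi))$. The set $Y$ consists of:

- the origin and all points $y(\xi)$ and $2y(\xi)$;
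- for each $i$, the *unit point* whose only nonzero block is $y_i=(1,0)$;
- for each $i$ and each cut $(b,G)$ for $i$, the *cut point* whose only nonzero block is $y_i=(-b,G)$.

Let $u$ assign a weight $u_i\in[0,1]$ to each index, with at most one nonzero weight for each $t$. Choose any word $a$ such that $a_t=c$ whenever $u_{(t,c)}>0$, and put
$$\ell_\pm(y)=\sum_iu_i\big(y_i^0\pm y_i^1[C_a]\big),\qquad\theta_u=\max(0,\ell_+,\ell_-)\ \text{ on }Y .$$
By (2) and (3), $\theta_u$ equals $2\sum_iu_i$ at $y(\xi)$ and twice that at $2y(\xi)$. It equals $u_i$ at the unit point of $i$, and zero at all other points. So $\theta_u$ does not depend on the choice of $a$, and it is continuous in $u$. Let $\mathcal F$ be the set of all $\theta_u$.

**Succinctness.** The dimension and the coordinates are bounded by $2^{O(\delta\kappa)}$, and the coefficients of $\ell_\pm$ lie in $[-1,1]$. A vector $\phi(\xi)$ is recognized by reading $\xi$ from its singleton coordinates. The only nontrivial test is the last condition for type 3.

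Since $G[C]=G[C\cap Q]$, it suffices to enumerate the patterns inside $Q$ with at most $\kappa$ cells. There are at most $(h+1)^\kappa=2^{O(\delta\kappa)}$ of them. Test those with fewer than $\kappa$ cells directly. For each one with exactly $\kappa$ cells, interpolate, and test $C_a$ if the result is a word $a$ with $a_t=c$. Every remaining $C_a$ with $a_t=c$ meets $Q$ in fewer than $\kappa$ cells, so it is covered by the direct tests. The circuit has size $2^{O(\delta\kappa)}=2^{O(\delta^{5/2})}$.

### B.3 Dense sets give cuts

Write $\mathbb E_S$ for expectation conditioned on $\xi\in S$.

**Lemma 10.** *Let $\mu(S)\ge2^{-T}$ and $\gamma>0$. Let $Z_1,\dots,Z_k\in[-1,1]$ be functions of $\xi$, adapted to a filtration under $\mu$, each with conditional mean at most $\beta$ given the past. If $\mathbb E_SZ_j\ge\beta+\gamma$ for all $j$, then $k\le2T/\gamma^2$.*

*Proof.* Jensen's inequality and Hoeffding's lemma give
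$$\mu(S)\,e^{k\gamma(\beta+\gamma)}\le\mathbb E\,e^{\gamma\sum_jZ_j}\le e^{k(\gamma\beta+\gamma^2/2)} .$$
Take logarithms. ∎

**Lemma 11.** *Let $\mu(S)\ge2^{-T}$, $\bar G=\mathbb E_S\,\phi(\xi)$ and $\eta=2^{-\delta}/10$. There is a vector $G$ with $\|\bar G-\eta G\|_\infty\le\eta$ such that, for each $t$, the pair $(3\cdot2^\delta,G)$ is a cut for $(t,c)$ for at least half of the values $c$.*

*Proof.* Call $J$ *heavy* if $|\bar G_J|>\eta$. For heavy $J$, let $G_J$ be $\bar G_J/\eta$ rounded toward zero, and let $G_J=0$ otherwise. Then $\|\bar G-\eta G\|_\infty\le\eta$ and $\|G\|_\infty\le10\cdot2^\delta$.

Choose heavy sets greedily, each not contained in the union of the earlier ones, until their union contains every heavy set. For each chosen $J$, the function $\operatorname{sign}(\bar G_J)\,\phi(\xi)_J$ has mean zero given the signs on the earlier sets. By Lemma 10, at most $2T/\eta^2$ sets are chosen. So $|Q|\le2\delta T/\eta^2=h$.

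By (2), $|\eta G[C]-\bar G[C]|\le0.1$ for every pattern $C$. Since $3\cdot2^\delta=0.3/\eta$, the required bound on $|G[C]|$ holds whenever $|\bar G[C]|\le0.2$. By (2), this includes all patterns with fewer than $\kappa$ cells.

Suppose $s$ distinct words have $|\bar G[C_a]|>0.2$. Order them by Lemma 9 and consider the functions $\operatorname{sign}(\bar G[C_a])\,\phi(\xi)[C_a]$. Given the signs on the earlier patterns, each has mean $\pm\phi(\xi)[C']$, where $C'$ is its set of at most $4\kappa$ shared cells. This is at most $0.1$ by (2). Lemma 10 with $\beta=\gamma=0.1$ gives $s\le200T$, a contradiction.

So at most $200T=n/2$ words are exceptional. For each $t$, they exclude at most half of the values $c$. ∎

### B.4 The adversary

Fix an affine decomposer of size $R$ for $\mathcal F$. For the current weights $u$, let $S_z$ be the set of $\xi$ such that output $z$ is tight at $y(\xi)$. These sets cover all $\xi$. Define
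$$\Phi=\sum_{z:\ \mu(S_z)\ge2^{-T}}\mu(S_z).$$
Start with $u=0$, where $\Phi\le R$.

In round $t=1,\dots,T$, consider for each $c$ the move that raises $u_{(t,c)}$ from zero to a small positive value. By Lemma 1 we can take this value so small that the new sets satisfy $S_z'\subseteq S_z$ for all $z$.

Fix $z$ with $\mu(S_z)\ge2^{-T}$, and apply Lemma 11 to $S_z$. Suppose $(3\cdot2^\delta,G)$ is a cut for $(t,c)$. We claim that move $c$ gives
$$\mu(S_z')\le0.7\,\mu(S_z).\tag{4}$$

We may assume $S_z'\ne\emptyset$. The new output $z$ is then tight at some $y(\xi)$ and lies below $\theta_u$ at $0$ and at $2y(\xi)$. So its constant term is zero, and we can write it as
$$\sum_i\big(\lambda_iy_i^0+\langle g_i,y_i^1\rangle\big).$$
The unit points give $\lambda_i\le u_i$. The cut points give $\langle g_i,G'\rangle\le b\lambda_i$ for every cut $(b,G')$ for $i$. In particular, types 1 and 2 give
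$$|\langle g_i,\phi(\xi)\rangle|\le u_i\ \text{ for all }\xi,\qquad\|g_i\|_1\le2^\delta u_i .$$
Since $\theta_u(y(\xi))=2\sum_iu_i$, every $\xi\in S_z'$ satisfies $\langle g_i,\phi(\xi)\rangle=u_i$ for all $i$.

Now take $i=(t,c)$. Then
$$\mathbb E_{S_z}\langle g_i,\phi(\xi)\rangle=\eta\langle g_i,G\rangle+\langle g_i,\bar G-\eta G\rangle\le0.3\,u_i+0.1\,u_i .$$
So $\langle g_i,\phi(\xi)\rangle/u_i$ lies in $[-1,1]$, has mean at most $0.4$ on $S_z$, and equals $1$ on $S_z'$. This proves (4).

For each $z$ counted in $\Phi$, inequality (4) holds for at least half of the moves, and no move enlarges any set. By averaging, some move multiplies $\Phi$ by at most $0.85$. We make that move. After $T$ rounds,
$$1\le\sum_z\mu(S_z)\le R\,\big(0.85^T+2^{-T}\big).$$
Hence $R\ge2^{\Omega(T)}$. ∎

## C Proof of Proposition 4

### C.1 Masking

Let $\pi:X\to Y$ be a map between finite subsets of Euclidean spaces. A *masking* of length $M$ over a finite alphabet $\Omega$, with $|\Omega|\ge2$, has two ingredients. The first is a family of encodings
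$$e(y,\omega)=e_0(y)+\sum_{j=1}^Me_j(y,\omega_j)\ \in\ \pi^{-1}(y)\qquad(y\in Y,\ \omega\in\Omega^M).$$
Let $V_j(y)$ be the span of the differences $e_j(y,\alpha)-e_j(y,\alpha')$ for $\alpha,\alpha'\in\Omega$. The second ingredient is a family of linear maps $A_{j,\omega}$ such that, for all $j$, $\omega$ and $y,y'\in Y$,
$$e(y,\omega)+A_{j,\omega}(y'-y)\ \in\ \operatorname{conv}\pi^{-1}(y')+V_j(y).\tag{5}$$

**Lemma 12.** *Suppose $\{\theta\circ\pi:\theta\in\mathcal F\}$ has an affine decomposer of size $R$, and $\pi$ has a masking with $M\ge|\Omega|\ln(2R)$. Then $\mathcal F$ has an affine decomposer of size at most $RM(RM\log_2|\Omega|+1)$.*

*Proof.* For $\alpha\in\Omega^M$, let $B(\alpha)=\{\omega:\omega_j\ne\alpha_j\text{ for all }j\}$. Its density is $(1-1/|\Omega|)^M\le1/(2R)$, so any $R$ such sets cover at most half of $\Omega^M$. Sample $\lfloor RM\log_2|\Omega|\rfloor+1$ uniform elements of $\Omega^M$. By a union bound over the $|\Omega|^{RM}$ choices, some sample $W$ is not covered by any $R$ sets $B(\alpha)$. Fix such a $W$.

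On input $\theta\circ\pi$, let $\ell_z$ be the outputs and $\vec\ell_z$ their linear parts. For each $z$, each $j$ and each $\omega\in W$, set $\Gamma=\vec\ell_z\circ A_{j,\omega}$ and output
$$\Gamma+\min_Y(\theta-\Gamma).$$
These functions are affine, lie below $\theta$, and depend continuously on $\theta$. It remains to show that one of them is tight at any given $y$.

Call $z$ *flat* if $\vec\ell_z$ vanishes on some $V_j(y)$. If $z$ is not flat, choose for each $j$ a symbol $\alpha_j$ that does not maximize $\vec\ell_z(e_j(y,\cdot))$. Whenever $\omega_j=\alpha_j$, changing $\omega_j$ increases $\ell_z$ while $\theta\circ\pi$ stays equal to $\theta(y)$. So $\ell_z$ can be tight at $e(y,\omega)$ only if $\omega\in B(\alpha)$.

By the choice of $W$, some flat $z$ is therefore tight at $e(y,\omega)$ for some $\omega\in W$. Take $j$ such that $\vec\ell_z$ vanishes on $V_j(y)$, and apply $\ell_z$ to (5). This gives
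$$\theta(y)+\Gamma(y')-\Gamma(y)\le\theta(y')\quad\text{for all }y'\in Y .$$
So $y$ minimizes $\theta-\Gamma$, and the corresponding output is tight at $y$. ∎

Now let $(Y,\mathcal F)$ be $K$-succinct. We construct affine maps $X\to Y'\to Y$, each with a masking of length $M=4K|\Omega|$ for its own alphabet $\Omega$.

### C.2 From integers to bits

Define the *value* of a matrix in $\{0,1\}^{p\times4K}$ to be its vector of row sums, with $2K$ subtracted from each entry. Let $Y'$ consist of the tuples of $M+1$ such matrices whose values add up to a point of $Y$. Let $\pi$ return that point.

Let $\Omega$ be an affine basis chosen among the matrices of value zero. Then $|\Omega|\le4Kp$, and differences of its elements span all real matrices with zero row sums. Let $e(y,\omega)$ consist of a fixed matrix of value $y$, followed by $\omega_1,\dots,\omega_M$.

Let $A_{j,\omega}\Delta$ be zero outside the slot of $\omega_j$, and in that slot let every entry of row $l$ equal $\Delta_l/(4K)$. Replacing $\omega_j$ by any 0/1 matrix of value $y'-y$ gives a point of $\pi^{-1}(y')$. This point differs from the left side of (5) only in that slot, by a matrix with zero row sums. So (5) holds.

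Membership in $Y'$ is decided by a circuit of $K^{O(1)}$ AND and NOT gates.

### C.3 Hiding the circuit

For $v\in Y'$, let its *record* $\hat v$ consist of $v$ and the values of all gates on input $v$. A *switch* with control bit $\sigma$ and input bit vectors $(b,b')$ is the vector
$$\mathrm{sw}(\sigma;b,b')=\big(\sigma,\ \sigma b,\ \sigma b',\ (1-\sigma)b,\ (1-\sigma)b'\big).$$
Its outputs are $(b,b')$ if $\sigma=0$ and $(b',b)$ if $\sigma=1$. Both the inputs and the outputs are linear functions of the switch.

A *stage* $E_{\sigma\tau}(y,\hat v)$ with incoming vector $y$ has three parts: the record $\hat v$, the switch $\mathrm{sw}(\sigma;y,v)$, and a second switch with control $\tau$ applied to the outputs of the first. Its outgoing vector is the first output of the second switch. This is $y$ if $\sigma=\tau$ and $v$ otherwise. For fixed $\sigma,\tau$, the stage is an affine function of $(y,\hat v)$.

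A point of $X$ consists of an initial record $\hat v_0$ followed by $M$ stages in series, where the first stage receives $v_0$. The map $\pi:X\to Y'$ returns the last outgoing vector.

Let $\mathcal B$ be an affine basis chosen among the records, and let $\Omega=\{0,1\}\times\mathcal B$. Then $|\Omega|=K^{O(1)}$. For $\omega_j=(\sigma_j,\hat v_j)$, let $e(y,\omega)$ have initial record $\hat y$ and stages $E_{\sigma_j\sigma_j}(y,\hat v_j)$. Each $\omega_j$ affects only its own stage, so the encoding has the required additive form.

To verify (5), abbreviate $E_{\sigma\tau}=E_{\sigma\tau}(y,\hat y')$. Replace stage $j$ of $e(y,\omega)$ by $E_{01}$ or by $E_{10}$. Let the later stages keep their records and controls and pass on $y'$. This gives two points of $\pi^{-1}(y')$. Their midpoint differs from $e(y,\omega)$ as follows.

- Before stage $j$, the difference is zero.
- In each later stage $k$, it is a linear function of $y'-y$ that depends only on $\sigma_k$.
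- In stage $j$, it is
$$\tfrac12\big(E_{01}+E_{10}-E_{00}-E_{11}\big)+\Big[\tfrac12\big(E_{00}+E_{11}\big)-E_{\sigma_j\sigma_j}(y,\hat v_j)\Big].$$

The square bracket lies in $V_j(y)$, because $\hat y'$ is an affine combination of $\mathcal B$. The first summand vanishes outside the second switch, where it equals
$$\tfrac12\,\big(0,\ y-y',\ y'-y,\ y'-y,\ y-y'\big).$$
So, modulo $V_j(y)$, the whole difference is a linear function of $y'-y$ that depends only on $j$ and $\omega$. Taking this function as $A_{j,\omega}$ proves (5).

### C.4 The potential tables

The set $X$ is the set of 0/1 solutions of $K^{O(1)}$ linear constraints with integer coefficients:

- An AND gate $c=ab$ is described by $c\le a$, $c\le b$ and $a+b-c\le1$.
- A switch is described by bounding its first two vector parts entrywise by $\sigma$, and its last two by $1-\sigma$.
- The NOT gates, the acceptance conditions and the wiring are equations.

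Every inequality has slack $0$ or $1$ on $X$. Adding the slacks as coordinates embeds $X$ affinely in a cube $\{0,1\}^{d_0}$, with $d_0=K^{O(1)}$, as the solution set of a system of integer equations. Multiply these equations by successive powers of a large integer and add them. This gives one affine function $L$ whose zero set in the cube is $X$. Scale $L$ so that $\max|L|=1$ on the cube.

Let $\Pi$ be the composite affine map $X\to Y'\to Y$, extended to the cube. Choose $\gamma>0$ so small that $\gamma|\ell\circ\Pi|$ never exceeds the least nonzero value of $|L|$ on the cube, for any linear $\ell$ with coefficients in $[-1,1]$. For $\theta=\max(0,\ell_+,\ell_-)\in\mathcal F$, put
$$\Theta=\max\big(L,\ -L,\ \gamma\,\ell_+\circ\Pi,\ \gamma\,\ell_-\circ\Pi\big).$$
Then $\Theta=\gamma\,\theta\circ\Pi$ on $X$, and $\Theta=|L|$ elsewhere. So $\Theta$ depends only on $\theta$, and does so continuously. It has rank at most four and entries in $[0,1]$. For $d\ge d_0$, extend it to $[q]^d$ by replacing each $x_i$ with $\min(x_i,1)$ and ignoring the extra variables.

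Apply an exact decomposer for $\mathcal T_4$ with $R=R_0(4)\le2^K$ terms. Terms are affine on the cube. Restricting them to $X$ and dividing by $\gamma$ gives an affine decomposer of size $R$ for $\{\theta\circ\Pi:\theta\in\mathcal F\}$.

Lemma 12 now gives an affine decomposer on $Y'$ of size $R'\le K^{O(1)}R^2$, which is at most $2^{3K}$ for large $K$. Since $\ln(2R')\le4K$, the lemma applies again. It gives an affine decomposer for $\mathcal F$ of size at most $K^{O(1)}R^4$. ∎

## D Proof of Theorem 6

**Upper bound.** Terms form a vector space of dimension $d(q-1)+1$. Prescribe, for each configuration, which of $r$ terms attains the maximum. The tuples of terms that comply form a polyhedral cone, on which the table depends linearly. So $\mathcal T_r$ is a finite union of polytopes of dimension at most $D=r(d(q-1)+1)$.

Triangulate $\mathcal T_r$ with simplices of diameter at most $\varepsilon$ in the maximum norm, and pass to the barycentric subdivision. Color each vertex by the dimension of the simplex of which it is the barycenter. There are at most $D+1$ colors, and the vertices of any simplex have distinct colors.

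For each vertex $v\in\mathcal T_r$, fix a decomposition $v=\max_{z\le r}\ell_z^v$. Let $\beta_v(\theta)$ be the barycentric coordinate of $\theta$ at $v$. For each color $k$ and each $z\le r$, output
$$\sum_{v\text{ of color }k}\min\{1,\ (D+1)\beta_v(\theta)\}\ \ell_z^v .$$
This map is continuous and piecewise affine.

At most one summand is nonzero, and its vertex satisfies $0\le v\le\theta+\varepsilon$. So every output is at most $\theta+\varepsilon$. Some vertex $v$ has $\beta_v(\theta)\ge1/(D+1)$. Its terms are output unchanged, and their maximum is $v\ge\theta-\varepsilon$. The number of terms is at most $r(D+1)\le r^2dq$.

**Lower bound.** Let $k=\lfloor d/2\rfloor$. If $d$ is odd, use tables that ignore the last variable and evaluate all terms at $x_d=0$. The terms on $[q]^k$ with mean zero form a space of dimension $k(q-1)$, on which $\max a-\min a$ is a norm. For $a$ in its unit sphere, define
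$$\theta_a(y,y')=|a(y)-a(y')| .$$
Then $\theta_a\in\mathcal T_2$ and $\theta_a=\theta_{-a}$. Given a decomposer with $R$ terms and error $\varepsilon$, put
$$F_z(a)=\max_{y,y'}\big[\ell_z^{\theta_a}(y,y')+a(y)-a(y')\big].$$
Taking $y$ to maximize $a$ and $y'$ to minimize it shows that $\max_zF_z(a)\ge2-\varepsilon$.

Let $(y,y')$ attain $F_z(a)$ and let $(v,v')$ attain $F_z(-a)$. Exchange $y'$ with $v'$, and use $\ell_z^{\theta_a}\le\theta_a+\varepsilon$. This gives
$$F_z(a)+F_z(-a)\le2\max\{a(y),a(v')\}-2\min\{a(v),a(y')\}+2\varepsilon\le2+2\varepsilon .$$

If $R<k(q-1)$, the Borsuk–Ulam theorem gives a point $a$ with $F_z(a)=F_z(-a)$ for all $z$. Then $2-\varepsilon\le1+\varepsilon$, so $\varepsilon\ge1/2$. ∎
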